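\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{parskip}

\title{A Convexity Proof of the Observable Characterization of Archimedean Competing Risks under Exclusion Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}

Akhmedov (2026) characterizes the observable laws that a two-risk Archimedean model with categorical exclusion restrictions can generate. The difficulty in that theorem is the copula-graphic identity, which is needed for laws that are continuous but may have no density. This paper gives a short proof of the whole theorem, including that identity. Convexity of the generator bounds each observable cause-specific transform by the corresponding transformed latent marginal. The two bounds add up to an equality, so both are attained. The proof needs no densities, no disintegration, and no separate treatment of ties. It covers every Archimedean generator and shows that one of the theorem's three conditions follows from the other two.

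\textbf{Keywords:} competing risks; exclusion restrictions; Archimedean copula; copula-graphic identity; convexity.

\section*{1. Introduction}

When two risks compete, only the earlier duration and its cause are recorded, and many latent laws are consistent with that record (Tsiatis, 1975). Exclusion restrictions reduce the ambiguity. They identify the parameter of an Archimedean copula family when the excluded covariates are continuous (Hiabu, Lo, and Wilke, 2025) and when they are categorical (Akhmedov, 2026). Theorem 1 of the latter paper also determines exactly which observable laws are compatible with the categorical model, and it recovers the latent marginals from them. This paper gives a simpler proof of that theorem.

Both directions of the theorem rest on one identity. Let $\phi$ be the generator, $S_j$ the latent survival function of risk $j$, $\pi$ the overall survival function, and $F_j$ the subdistribution function of cause $j$. The identity is
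\[
\phi\{S_j(t)\}=A_j(t),\qquad\text{where}\quad
A_j(t)=\int_{(0,t]}-\phi'\{\pi(s)\}\,dF_j(s).
\]
Our observation is that only the inequality $A_j\le\phi(S_j)$ has to be proved, because both sides sum over $j$ to $\phi(\pi)$. That inequality follows from the fact that a convex function lies above its tangents.

The identity is the Archimedean form, due to Rivest and Wells (2001), of the copula-graphic construction of Zheng and Klein (1995). Akhmedov cites it for necessity. For sufficiency, Appendix A.2 of that paper uses its measure form, which is stated there without derivation. The usual derivation differentiates the joint survival function on the diagonal, following Tsiatis (1975). Tedesco (2026, Lemma 1) gives the resulting statement for a strict, continuously differentiable generator and continuously differentiable marginals, and also characterizes the observable laws of a model with one exclusion. Jimenez and Laverny (2026, Proposition 2) allow nondifferentiable generators with a bounded radial law. Their argument uses the radial--simplex representation, a proof that ties have probability zero, and a disintegration. Both papers assume marginal densities, which Akhmedov's theorem does not. For independent latent risks, constructions without densities are classical (Langberg, Proschan, and Quinzi, 1978).

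Several ingredients below are borrowed. Bounding a cause-specific increment by the probability of a rectangle goes back at least to Tsiatis (1975). The sum identity $A_1+A_2=\phi(\pi)$ is Akhmedov's Lemma A.0, and the same calculation appears in Schwarz, Jongbloed, and Van Keilegom (2013). The residual algebra in the theorem is Akhmedov's, as is the plan of proving sufficiency by building marginals from the $A_j$ and cancelling a positive weight. Reading an exclusion as invariance of $A_j$ across cells is common to Akhmedov and Tedesco. Each of these steps is proved here in the form in which it is used.

The paper makes two contributions. First, it replaces the computation of the cause-specific law by a single one-sided estimate. The complete proof of the theorem then needs only convexity and elementary integration in one variable. Second, it shows that the theorem requires no differentiability or ordering of the generators, and that its shape condition on the recovered marginals is automatic.

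Section 2 sets out the model and states the results. Section 3 discusses their scope. Appendix A contains the complete proofs.

\section*{2. Observable content of the model}

\subsection*{2.1 Generator, cells, and exclusions}

Fix a candidate parameter $\theta$ and write $\phi=\phi_\theta$. A generator is a continuous, convex, strictly decreasing function $\phi:[0,1]\to[0,\infty]$ with $\phi(1)=0$. The bivariate Archimedean copulas are the functions
\[
K(u,v)=\phi^{-1}\bigl[\min\{\phi(u)+\phi(v),\phi(0)\}\bigr],
\]
each of which is a distribution function on $[0,1]^2$ with uniform marginals (Nelsen, 2006, Theorem 4.1.4). By definition,
\[
\phi\{K(u,v)\}=\phi(u)+\phi(v)\qquad\text{whenever }K(u,v)>0.
\tag{2.1}\label{eq:add}
\]
On $(0,1]$ put $w=-\phi'$, where the derivative is taken from the left. Since $\phi$ is convex and strictly decreasing, $w$ is finite, nonnegative, nonincreasing, and positive on $(0,1)$. Moreover, $\phi(u)=\int_u^1w(y)\,dy$ and
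\[
w(u)(u-v)\le\phi(v)-\phi(u),\qquad u,v\in(0,1].
\tag{2.2}\label{eq:tangent}
\]

Let $T_1,T_2\in(0,\infty]$ be the latent durations. One observes $T=\min(T_1,T_2)$, a cause $J$ satisfying $T_J=T$, and a cell $C=(Z_1,Z_2,X)$. Ties may be assigned to a cause by any rule. The covariates $Z_1,Z_2$ are binary and $X$ is a categorical stratum. For a cell $c=(a,b,x)$, write
\[
\pi_c(t)=\Pr(T>t\mid C=c),\qquad
F_{j,c}(t)=\Pr(T\le t,J=j\mid C=c).
\]
The Archimedean model with exclusions is
\[
\Pr\{T_1>s,T_2>t\mid C=(a,b,x)\}=K\{S_1(s\mid a,x),S_2(t\mid b,x)\},
\tag{2.3}\label{eq:model}
\]
where $S_1,S_2$ are survival functions. An observable law is \emph{rationalizable on} $[0,\bar t)$ if some latent law of this form generates the given $F_{j,c}(t)$ for both causes, all retained cells, and all $t<\bar t$.

\textbf{Assumption 1 (observable support).} The four cells of each retained stratum have positive probability. In each cell, $\pi_c$ is continuous and positive on $[0,\bar t)$, with $\pi_c(0)=1$.

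These conditions are among those maintained by Akhmedov (2026), where positivity appears as the requirement that retained survival probabilities lie in an interior domain.

\subsection*{2.2 Cause-specific transforms}

For $t<\bar t$ and $j=1,2$, define the observable quantities
\[
A_{j,c}(t)=\int_{(0,t]}w\{\pi_c(s)\}\,dF_{j,c}(s).
\tag{2.4}\label{eq:A}
\]
Lemma A.0 shows that every law satisfying Assumption 1, whether or not it is rationalizable, obeys
\[
A_{1,c}+A_{2,c}=\phi(\pi_c).
\tag{2.5}\label{eq:sum}
\]
The next statement concerns a single cell, so the index $c$ is dropped.

\textbf{Proposition 1 (copula-graphic identity).} Let $(T_1,T_2)$ have joint survival function $K\{S_1(s),S_2(t)\}$. Suppose that $\pi$ is continuous and positive on $[0,\bar t)$, with $\pi(0)=1$. Then $A_j=\phi(S_j)$ on $[0,\bar t)$ for $j=1,2$.

\subsection*{2.3 The characterization}

The cross-difference in stratum $x$ is
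\[
\Delta_{t,x}=\phi\{\pi_{00x}(t)\}+\phi\{\pi_{11x}(t)\}
-\phi\{\pi_{01x}(t)\}-\phi\{\pi_{10x}(t)\}.
\]
It vanishes exactly when the $2\times2$ table has an additive decomposition
\[
\phi\{\pi_{abx}(t)\}=\alpha_{a,x}(t)+\beta_{b,x}(t).
\tag{2.6}\label{eq:decomp}
\]
Any such decomposition may be used below.

\textbf{Theorem 1 (Akhmedov's characterization).} Let $\phi$ be any generator. An observable law satisfying Assumption 1 is rationalizable on $[0,\bar t)$ if and only if the following hold on that interval in every retained stratum:
\begin{enumerate}
\item[(i)] $\Delta_{t,x}=0$;
\item[(ii)] the residual $A_{1,abx}-\alpha_{a,x}$ is the same function $\gamma_x$ for all $a,b$;
\item[(iii)] $\alpha_{a,x}+\gamma_x$ and $\beta_{b,x}-\gamma_x$ start at zero, are nondecreasing, and take values in the domain of $\phi^{-1}$.
\end{enumerate}
In that case every rationalizing law has, for $t<\bar t$, the marginals
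\[
\begin{aligned}
S_1(t\mid a,x)&=\phi^{-1}\{\alpha_{a,x}(t)+\gamma_x(t)\},\\
S_2(t\mid b,x)&=\phi^{-1}\{\beta_{b,x}(t)-\gamma_x(t)\},
\end{aligned}
\tag{2.7}\label{eq:recover}
\]
and any continuation of these as survival functions gives a rationalizing law. Furthermore, (i) and (ii) imply (iii), and together they are equivalent to the condition
\[
A_{1,abx}\text{ is free of }b\qquad\text{and}\qquad
A_{2,abx}\text{ is free of }a.
\tag{2.8}\label{eq:inv}
\]

The last assertion is algebra based on \eqref{eq:sum}. Proposition 1 then gives both directions. For necessity it is applied to the given latent law, and for sufficiency to the latent law with marginals $\phi^{-1}(A_j)$.

\section*{3. Scope and extensions}

\subsection*{3.1 Ties}

The absence of ties is a consequence of the argument. Apply Proposition 1 once with all ties assigned to cause 1 and once with all ties assigned to cause 2. The two rules give the same $\pi$ and the same $A_1=\phi(S_1)$. The cancellation at the end of Appendix A.2 shows that they give the same $F_1$. Hence $\Pr(T_1=T_2<\bar t)=0$, even if the copula has a singular component.

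\subsection*{3.2 The time horizon and continuity}

If $\bar t<\infty$, the continuation $S_j(t)=S_j(\bar t-)e^{-(t-\bar t)}$ makes both latent durations finite and continuously distributed. If $\bar t=\infty$, the marginals are completely determined by \eqref{eq:recover}. In that case $T_j$ is almost surely finite exactly when $A_j(t)\to\phi(0)$ as $t\to\infty$.

Continuity of $\pi$ cannot be dropped from Proposition 1. Take $\phi(u)=-\log u$ and $\bar t=2$, let $T_1$ equal $1$ or $3$ with equal probability, and let $T_2=4$. Then $A_1(1)=1$, whereas $\phi\{S_1(1)\}=\log2$.

\subsection*{3.3 Other exclusion patterns}

The $2\times2$ table is used only to translate \eqref{eq:inv} into conditions (i) and (ii). Consider any finite collection of cells satisfying Assumption 1 individually, and suppose that each risk has its own partition of the cells, with $S_j$ required to be the same within each block. The necessity and sufficiency steps of Appendix A.2 apply unchanged. The law is therefore rationalizable exactly when each $A_j$ is the same within the blocks of its partition. This covers multivalued covariates and incomplete tables.

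All statements here concern a fixed candidate $\theta$. Uniqueness of $\theta$ within a family and statistical inference are separate questions, treated by Akhmedov (2026).

\section*{Appendix A. Proofs}

\subsection*{A.0 Riemann sums}

We work in one cell until Appendix A.2.

\textbf{Lemma A.0.} Let $\pi$ be continuous and positive on $[0,t]$, with $\pi(0)=1$. Along partitions $0=t_0<\dots<t_n=t$ with mesh tending to zero,
\[
\sum_{k=1}^n w\{\pi(t_{k-1})\}\{F_j(t_k)-F_j(t_{k-1})\}\longrightarrow A_j(t).
\tag{A.1}\label{eq:riemann}
\]
Moreover, $A_1(t)+A_2(t)=\phi\{\pi(t)\}$.

\textbf{Proof.} Put $u_k=\pi(t_k)$ and $\delta=\max_k(u_{k-1}-u_k)$, so that $\delta\to0$ by uniform continuity. The interval $(t_{k-1},t_k]$ has $F_j$-mass at most $\delta$, and on it $w(\pi)$ lies between $w(u_{k-1})$ and $w(u_k)$. The error in \eqref{eq:riemann} is thus at most
\[
\delta\sum_k\{w(u_k)-w(u_{k-1})\}\le\delta\,w\{\pi(t)\}\longrightarrow0.
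\]
The sums for $j=1,2$ add to $\sum_kw(u_{k-1})(u_{k-1}-u_k)$, which is a Riemann sum of mesh $\delta$ for $\int_{\pi(t)}^1w(y)\,dy=\phi\{\pi(t)\}$. \hfill$\square$

\subsection*{A.1 Proof of Proposition 1}

For $0\le s<t<\bar t$, put
\[
u=\Pr(T_1>s,T_2>s)=\pi(s),\qquad v=\Pr(T_1>t,T_2>s).
\]
Both numbers are at least $\pi(t)>0$. The event $\{s<T\le t,\ J=1\}$ is contained in $\{s<T_1\le t,\ T_2>s\}$, which has probability $u-v$. Hence, by \eqref{eq:tangent} and \eqref{eq:add},
\[
\begin{aligned}
w\{\pi(s)\}\{F_1(t)-F_1(s)\}
&\le w(u)(u-v)\\
&\le\phi(v)-\phi(u)=\phi\{S_1(t)\}-\phi\{S_1(s)\}.
\end{aligned}
\]
Sum this inequality over the intervals of a partition of $[0,t]$. The right side telescopes to $\phi\{S_1(t)\}$, because $S_1(0)=1$. By \eqref{eq:riemann}, and by the same argument for cause 2,
\[
A_1(t)\le\phi\{S_1(t)\},\qquad A_2(t)\le\phi\{S_2(t)\}.
\]
The left sides add to $\phi\{\pi(t)\}$ by Lemma A.0, and the right sides add to $\phi\{\pi(t)\}$ by \eqref{eq:add}. This number is finite, so both inequalities are equalities. \hfill$\square$

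\subsection*{A.2 Proof of Theorem 1}

\emph{Reduction to \eqref{eq:inv}.} By \eqref{eq:sum}, condition \eqref{eq:inv} makes $\phi(\pi_{abx})$ additive in $a$ and $b$, which is (i). Given (i) and any decomposition \eqref{eq:decomp}, identity \eqref{eq:sum} reads
\[
A_{1,abx}-\alpha_{a,x}=\beta_{b,x}-A_{2,abx}.
\]
Condition \eqref{eq:inv} says that the left side is free of $b$ and the right side is free of $a$. This holds exactly when their common value is free of both, which is (ii). The two functions in (iii) are then $A_1$ and $A_2$. They start at zero and are nondecreasing by \eqref{eq:A}, and they are at most $\phi(\pi)<\phi(0)$ by \eqref{eq:sum}. Thus (iii) holds automatically, and \eqref{eq:recover} says that $S_j=\phi^{-1}(A_j)$.

\emph{Necessity.} For any rationalizing law, Proposition 1 gives
\[
A_{1,abx}(t)=\phi\{S_1(t\mid a,x)\},\qquad
A_{2,abx}(t)=\phi\{S_2(t\mid b,x)\}.
\]
This proves \eqref{eq:inv} and \eqref{eq:recover}.

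\emph{Sufficiency.} Assume \eqref{eq:inv} and set $S_j=\phi^{-1}(A_j)$ on $[0,\bar t)$. These functions start at one, are nonincreasing and right-continuous, and satisfy the exclusions. Continue $S_1(\cdot\mid a,x)$ and $S_2(\cdot\mid b,x)$ as survival functions in any way. In each cell, draw $(U_1,U_2)$ from $K$ and put $\widetilde T_j=\inf\{t\ge0:S_j(t)\le U_j\}$. Since $\widetilde T_j>t$ exactly when $U_j<S_j(t)$, this latent law satisfies \eqref{eq:model}.

Mark its observable quantities with a tilde. By \eqref{eq:sum}, $\widetilde\pi=K(S_1,S_2)=\pi$ on $[0,\bar t)$. Proposition 1 therefore applies and gives $\widetilde A_j=\phi(S_j)=A_j$. Equivalently,
\[
w(\pi)\,d\widetilde F_j=w(\pi)\,dF_j\qquad\text{as measures on }[0,\bar t).
\]
The weight is finite. It is positive outside the initial interval on which $\pi=1$, and neither law puts mass on that interval. Cancelling the weight gives $\widetilde F_j=F_j$ on $[0,\bar t)$ for both causes and every cell. \hfill$\square$

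\section*{References}

Akhmedov, I. (2026). Refutable exclusion restrictions in competing risks with categorical covariates. arXiv:2609.28866.

Hiabu, M., Lo, S. M. S., and Wilke, R. A. (2025). Identifiability and estimation of the competing risks model under exclusion restrictions. \emph{Statistica Neerlandica}, 79(1), e70003.

Jimenez, S., and Laverny, O. (2026). Identifiability of Archimedean copulas under dependent censoring: bounded radial laws and finite atomic estimation. arXiv:2612.26717.

Langberg, N., Proschan, F., and Quinzi, A. J. (1978). Converting dependent models into independent ones, preserving essential features. \emph{Annals of Probability}, 6(1), 174--181.

Nelsen, R. B. (2006). \emph{An Introduction to Copulas}, second edition. Springer.

Rivest, L.-P., and Wells, M. T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. \emph{Journal of Multivariate Analysis}, 79(1), 138--155.

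Schwarz, M., Jongbloed, G., and Van Keilegom, I. (2013). On the identifiability of copulas in bivariate competing risks models. arXiv:1301.2212.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences}, 72(1), 20--22.

Zheng, M., and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika}, 82(1), 127--138.

\end{document}
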